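# Minimax Limits of Information Estimation in the Interval-Censored Cox Model with Rough Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the efficient Fisher information can be estimated in the two-sample Cox model with case 2 interval censoring and a smooth baseline. The density of the two examination times, relative to the uniform law, is only assumed to lie between $1-\lambda$ and $1+\lambda$, where $0<\lambda<1$. The least-squares estimator of Huang, Zhang and Hua, evaluated at a polynomially consistent parameter estimate, is shown to be minimax up to a constant factor. This holds with $n^\nu$ equally spaced knots for every $0<\nu<1$. Up to constants, the minimax risk lies between $(\log n)^{-\beta}$ and $(\log n)^{-\alpha}$, where $\alpha=\sqrt{1-\lambda^2}$ and $\beta=\sqrt{1-(2\lambda-1)_+^2}\le\sqrt2\,\alpha$. The bounds on the design density therefore affect the rate itself, and no fixed power of $1/\log n$ is attainable for all $\lambda$. The lower bound uses an examination schedule built on a Cantor set. If the examinations are instead separated by a small fixed gap, no estimator is uniformly consistent.

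*Key words and phrases.* Cantor set, Cox model, efficient information, interval censoring, least favorable direction, logarithmic Laplacian, minimax lower bound, observed information

## 1. Introduction

Standard errors in a semiparametric model are commonly obtained by inverting an estimate of the efficient Fisher information. With two examinations per subject, this information generally has no closed form. Huang, Zhang and Hua (2008), abbreviated HZH below, treated it as the residual variance in a regression of the parametric score on the nuisance scores, and fitted that regression with splines. Their estimator equals the outer-product observed information of the spline model. Their consistency theorem for the Cox model assumes that the gap between examinations is bounded below, their condition (C2), and that the examination density has bounded derivatives, their condition (C4).

Spline estimators of this kind are also used by Zhang, Hua and Huang (2010) and Cheng and Wang (2011). Murphy and van der Vaart (1999) proved consistency of an estimator based on the profile likelihood. Geskus and Groeneboom (1999) studied efficient estimation of smooth functionals when examinations may be arbitrarily close. These results concern a fixed distribution. We know of no earlier minimax bound for estimating the information from interval-censored data, and of no optimality theorem for the least-squares estimator.

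In this article we consider two treatment groups, a twice differentiable baseline, and an examination density within factors $1\pm\lambda$ of the uniform density. No smoothness of the design is assumed. Let $R_n(\lambda)$ be the minimax mean absolute error for the information. We prove that the least-squares estimator, evaluated at a polynomially consistent parameter estimate, has maximal risk $O(R_n(\lambda))$. We also prove that

$$c\,(\log n)^{-\beta}\le R_n(\lambda)\le C\,(\log n)^{-\alpha},\qquad \alpha=\sqrt{1-\lambda^2},\quad \beta=\sqrt{1-(2\lambda-1)_+^2}. \tag{1.1}$$

For example, the risk is $O((\log n)^{-0.86})$ at $\lambda=0.5$ and is at least $c(\log n)^{-0.6}$ at $\lambda=0.9$. The two exponents are always within a factor $\sqrt2$ of each other. We do not determine the exact exponent, and the optimality proof does not need it.

Rough designs have been studied for variance estimation by Robins, Li, Tchetgen and van der Vaart (2008), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins and Wang (2026). There the regression function is assumed smooth, and the polynomial exponents depend on smoothness and dimension. Here the regression function is the least favorable direction, and its only regularity is supplied by close pairs of examinations. These pairs contribute a term comparable to $\iint\{h(u)-h(v)\}^2/|u-v|$ to the least-squares criterion. Separating the examinations removes the singularity, and uniform consistency then becomes impossible. That last fact follows from a standard random-sign argument and is in the spirit of Donoho (1988) and Ritov and Bickel (1990).

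The singular term is a rough-coefficient version of the energy of the logarithmic Laplacian (Chen and Weth, 2019). Kassmann and Mimica (2017) and Chang-Lara and Saldaña (2022) obtained logarithmic moduli of continuity, with some positive exponent, for operators of this order. Gains of regularity limited by the ellipticity ratio go back to Meyers (1963) and Piccinini and Spagnolo (1972). Balci, Diening, Kassmann and Lee (2025) gave nonlocal examples of positive order. For (1.1) we prove an explicit estimate and construct a nearly matching example at order zero. We borrow two ideas: solutions of infinite energy, as in Serrin (1964), and sampling a kernel at random points, as in Lovász and Szegedy (2006).

Section 2 describes the model and brackets the information between two simpler quantities. Section 3 shows that the width of this bracket controls both the least-squares risk and the minimax risk. Section 4 gives two examples and the main theorem. Section 5 discusses the scope of the results. Proofs are collected in two appendices.

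## 2. The Least-Squares Criterion

Let $Z=\pm1$ with equal probabilities, and let the failure time $T$ have cumulative hazard $e^{\theta Z+\phi(t)}$. Examinations occur at times $U<V$ in a window that begins after the time origin. We relabel this window as $[0,1]$. Given $Z$, the time $T$ is independent of $(U,V)$. We observe $n$ independent copies of $(\delta_1,\delta_2,U,V,Z)$, where $\delta_1=1\{T\le U\}$, $\delta_2=1\{U<T\le V\}$ and $\delta_3=1-\delta_1-\delta_2$.

For a fixed $B>1$, the parameter $\tau=(\theta,\phi)$ lies in

$$\mathcal T=\Big\{(\theta,\phi):\ |\theta|\le B,\ \phi\in C^2[0,1],\ \max_{0\le j\le2}\|\phi^{(j)}\|_\infty\le B,\ \phi'\ge1/B\Big\}.$$

Given $Z=z$, the pair $(U,V)$ has density $2g_z$ on $\{0<u<v<1\}$. We extend $g_z$ symmetrically to the unit square and call $g=(g_{-1},g_1)$ the design. For $0<\lambda<1$, put

$$\mathcal G_\lambda=\Big\{g:\ |g_z-1|\le\lambda,\ \iint g_z=1,\ z=\pm1\Big\},\qquad \mathcal P_\lambda=\mathcal T\times\mathcal G_\lambda .$$

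At $(Z,U,V)=(z,u,v)$ write $a_1=e^{\theta z+\phi(u)}$, $a_2=e^{\theta z+\phi(v)}$, $x=z-h(u)$ and $y=z-h(v)$. The score for $\theta$ minus the score for $\phi$ in direction $h$ is

$$S_\tau(h)=\delta_1\frac{a_1x}{e^{a_1}-1}+\delta_2\frac{a_2e^{-a_2}y-a_1e^{-a_1}x}{e^{-a_1}-e^{-a_2}}-\delta_3a_2y .$$

It is orthogonal to all scores for the design. The efficient information and its minimax risk are

$$I=I(\tau,g)=\inf_{h\in C^\infty[0,1]}\rho_g(h),\quad \rho_g(h)=E\,S_\tau(h)^2,\qquad R_n(\lambda)=\inf_{\tilde I}\sup_{\mathcal P_\lambda}E|\tilde I-I|,$$

where $\tilde I$ ranges over all estimators.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the resolution $J$ introduced below. Except in the examples, they are uniform over $\mathcal P_\lambda$. Both $n$ and $J$ are taken sufficiently large. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product, and $\nabla h=h(u)-h(v)$.

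Averaging $S_\tau(h)^2$ over the three outcomes gives

$$\begin{aligned}Q_{z,u,v}(x,y)&=\frac{a_1^2x^2}{e^{a_1}-1}+\frac{(a_2y-a_1x)^2}{e^{a_2}-e^{a_1}}\\&=\frac{w_z(u,v)}{|u-v|}(x-y)^2+p_z(u,v)x^2+p_z(v,u)y^2,\end{aligned}\tag{2.1}$$

where, for $u<v$,

$$w_z(u,v)=w_z(v,u)=\frac{a_1a_2(v-u)}{e^{a_2}-e^{a_1}},$$

$$p_z(u,v)=\frac{a_1^2}{e^{a_1}-1}-\frac{a_1(a_2-a_1)}{e^{a_2}-e^{a_1}},\qquad p_z(v,u)=\frac{a_2(a_2-a_1)}{e^{a_2}-e^{a_1}}.$$

The second line of (2.1) also defines $Q$ for $u>v$, and

$$\rho_g(h)=\frac12\sum_z\iint_{[0,1]^2}Q_{z,u,v}\big(z-h(u),z-h(v)\big)\,g_z(u,v)\,du\,dv. \tag{2.2}$$

The divided difference of $\phi$ is Lipschitz and lies in $[1/B,B]$. Hence $w_z$ is Lipschitz and bounded above and away from zero. The function $p_z$ is bounded and Lipschitz on each side of the diagonal, and $p_z(u,v)\ge c$ for $u>v$. Since $a_2y-a_1x=a_2(y-x)+(a_2-a_1)x$, we also have

$$Q_{z,u,v}(x,y)\asymp x^2+y^2+(x-y)^2/|u-v|. \tag{2.3}$$

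Thus the quadratic part $\mathcal E(h)$ of $\rho_g(h)$ is comparable to

$$\|h\|_{\mathcal H}^2=\|h\|^2+\iint\frac{(\nabla h)^2}{|u-v|}.$$

Let $\mathcal H$ be the closure of $C^\infty[0,1]$ in this norm. The criterion has a unique minimizer $\xi_0\in\mathcal H$, the least favorable direction. The space $\mathcal H$ contains all functions of bounded variation. This follows by mollification from

$$\|r(\cdot+x)-r\|^2\le2\|r\|_\infty\min\{|x|\,\mathrm{TV}(r),\ 2\|r\|_1\}, \tag{2.4}$$

where $r$ is extended by zero and $\mathrm{TV}$ is total variation.

We now discretize. A *cell of level $J$* is a dyadic interval of length $2^{-J}$. Let $\mathcal D_J$ be the functions constant on these cells, $\Pi_J$ the orthogonal projection onto $\mathcal D_J$, and $[u]$ the midpoint of the cell containing $u$. Let $\mathcal F_J$ be the set of pairs $(u,v)$ whose cells are neither equal nor adjacent.

Define $\rho_g^J$ by restricting the integral in (2.2) to $\mathcal F_J$. Define $\rho_g^*$ by also replacing $Q_{z,u,v}$ with $Q_{z,[u],[v]}$, leaving its two arguments and $g$ unchanged. Set

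$$I_J^+=\min_{h\in\mathcal D_J}\rho_g^*(h),\qquad I_J^-=\min_{h\in L_2}\rho_g^*(h),\qquad \gamma_J(\tau,g)=I_J^+-I_J^- .$$

**PROPOSITION 2.1.** *Uniformly over $\mathcal P_\lambda$,*

$$I_J^--C/J\le\inf_{L_2}\rho_g^J\le I\le\min_{\mathcal D_J}\rho_g\le I_J^++C/J .$$

This proposition and those below are proved in Appendix A.

## 3. Observed Information and the Minimax Risk

The estimator of HZH is

$$\widehat I_n=\min_{h\in\mathcal S_n}\mathbb P_nS_{\hat\tau_n}(h)^2,$$

where $\mathbb P_n$ is the empirical measure. We use two conditions.

(A1) $\mathcal S_n$ is the space of splines of a fixed order at least two with $K_n\asymp n^\nu$ equally spaced knots, where $0<\nu<1$.

(A2) $\hat\tau_n\in\mathcal T$, and $\sup_{\mathcal P_\lambda}E\,d(\hat\tau_n,\tau)\le Cn^{-c_0}$ for some $c_0>0$. Here $d(\tau_1,\tau_2)=|\theta_1-\theta_2|+\|\phi_1-\phi_2\|_{C^1}$.

Appendix A verifies (A2) for the maximum likelihood estimator over the cubic splines in $\mathcal T$, with knots as in (A1). In the next two propositions, $J=\lfloor\epsilon\log_2n\rfloor$ for a fixed $\epsilon>0$, on which the constants may depend.

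**PROPOSITION 3.1.** *Assume (A1) and (A2). If $\epsilon$ is small enough, then uniformly over $\mathcal P_\lambda$,*

$$E|\widehat I_n-I|\le\gamma_J(\tau,g)+C/J .$$

The converse applies to every estimator. Given a design with a wide bracket, we copy its variation within cells to a random pattern at scale $n^{-4}$. A sample of size $n$ cannot detect this pattern. The energy of an oscillation grows only with the logarithm of its frequency, so the pattern retains a fixed fraction of its effect on the information.

**PROPOSITION 3.2.** *Let $0<\epsilon\le1$. For every $(\tau,g)\in\mathcal P_\lambda$,*

$$\inf_{\tilde I}\sup_{g'\in\mathcal G_\lambda}E_{\tau,g'}|\tilde I-I(\tau,g')|\ge c\,\gamma_J(\tau,g)-C/J .$$

It remains to find how wide the bracket can be. The following upper bound rests on the regularity theorem of Appendix B.

**PROPOSITION 3.3.** *Uniformly over $\mathcal P_\lambda$, $\gamma_J\le CJ^{-\alpha}$, where $\alpha=\sqrt{1-\lambda^2}$. If $\theta=0$ and $g_{-1}+g_1\equiv2$, then $\gamma_J\le C/J$.*

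## 4. Examples

In both examples, $\tau=(0,\phi)\in\mathcal T$ is fixed. Then $w_z=w$ and $p_z=p$ do not depend on $z$.

Let $\Omega_0=[1/2,3/4]$. Fix a smooth nonzero function $\chi$ supported in $[0,1/4]$, with $0\le\chi\le1$. If $\sigma$ and $f$ vanish off $\Omega_0$, are bounded by one in absolute value and have integral zero, then

$$g_z(u,v)=1+\lambda\sigma(u)\sigma(v)+\lambda z\{f(u)\chi(v)+f(v)\chi(u)\} \tag{4.1}$$

belongs to $\mathcal G_\lambda$. By (2.1) and (2.2),

$$\begin{aligned}\rho_g(h)&=\rho_g(0)-2\ell(h)+\mathcal E(h),\\ \ell(h)&=\langle f,\omega h\rangle+2\lambda\iint f(u)\chi(v)p(v,u)h(v)\,du\,dv .\end{aligned}\tag{4.2}$$

Here $\omega(u)=2\lambda\int\chi(v)p(u,v)\,dv$ is Lipschitz and bounded away from zero on $\Omega_0$. We extend it from $\Omega_0$ to a Lipschitz function on $[0,1]$. Neither $\rho_g(0)$ nor $\mathcal E$ depends on $f$.

### 4.1. Schedules with Random Oscillations

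Take $\sigma=0$ and let $f$ be a sum of very narrow bumps with random signs. The pooled examination times are uniform, but their fine position carries information about the treatment group.

**PROPOSITION 4.1.** *For known $\tau=(0,\phi)\in\mathcal T$, the minimax risk over the designs in $\mathcal G_\lambda$ with $g_{-1}+g_1\equiv2$ is at least $c/\log n$.*

### 4.2. A Schedule Built on a Cantor Set

Let $1/2<\lambda<1$, and put

$$b=2\lambda-1,\qquad \beta=\sqrt{1-b^2},\qquad s=(\beta+b-1)/2 .$$

These numbers satisfy

$$0<2s<b<1,\qquad 2s-b=\beta-1,\qquad (1+s)(b-s)=\lambda b . \tag{4.3}$$

Fix $q_1\in(2,b/s)$, define $q_2$ by $1/q_1+1/q_2=1/2$, and fix an integer $D>q_2$.

Obtain $\Omega_j$ from $\Omega_{j-1}$ by removing a central gap from each component. The gaps at stage $j$ have equal lengths, chosen so that $|\Omega_j|=(j+1)^{-b}/4$. Their union $G_j=\Omega_{j-1}\setminus\Omega_j$ has measure $|G_j|\asymp j^{-1-b}$.

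Cut each gap of stage $j$ into $2j^D$ equal pieces. Let $\sigma_j$ take the values $+1,-1,\dots,+1,-1$ on these pieces and vanish off $G_j$. In (4.1) take

$$\sigma=\sum_{j\ge1}\sigma_j,\qquad f=\sum_{j>m}\sigma_j . \tag{4.4}$$

Almost every time in $\Omega_0$ thus receives one of two signs. Two examinations in $\Omega_0$ have the same sign with probability $(1+\lambda)/2$.

**PROPOSITION 4.2.** *Let $\tau=(0,\phi)\in\mathcal T$ and $1/2<\lambda<1$. For a sufficiently large fixed $m$, the design given by (4.1) and (4.4) satisfies $\gamma_J\ge cJ^{-\beta}$ for all large $J$.*

We can now state the main result.

**THEOREM 4.1.** *Fix $B>1$ and $0<\lambda<1$, and define $\alpha,\beta$ by (1.1). The following statements hold for all large $n$.*

*(i) Under (A1) and (A2), $\sup_{\mathcal P_\lambda}E|\widehat I_n-I|\le C\,R_n(\lambda)$.*

*(ii) $c(\log n)^{-\beta}\le R_n(\lambda)\le C(\log n)^{-\alpha}$. The lower bound holds even when $\tau=(0,\phi)\in\mathcal T$ is known.*

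*(iii) On the subclass of $\mathcal P_\lambda$ with $\theta=0$ and $g_{-1}+g_1\equiv2$, the minimax risk has exact order $1/\log n$. Under (A1) and (A2), $\widehat I_n$ attains this order.*

*(iv) Let $0<\eta\le1/4$. Suppose instead that, given $Z$, the pair $(U,V)$ has an infinitely differentiable density with values in $[1-\lambda,1+\lambda]$ relative to the uniform law on $\{(u,v)\in[0,1]^2:v-u\ge\eta\}$. No common bound on the derivatives is imposed. Then the minimax risk is at least $c>0$, even when $\tau=(0,\phi)\in\mathcal T$ is known.*

## 5. Conclusion and Discussion

Over $\mathcal P_\lambda$, the least-squares estimator can be improved by at most a constant factor. No bias correction, use of second derivatives or choice of knots gives a better order of maximal risk. As $\lambda\uparrow1$, both exponents in (1.1) have order $\sqrt{1-\lambda}$.

The results concern uniform estimation of $I$. They are compatible with consistency at each fixed design, and with faster rates when the derivatives of the design have a common bound. They do not assert that Wald intervals for $\theta$ fail. Each distribution in part (iv) satisfies conditions (C1)–(C5) of HZH. Their consistency theorem therefore cannot be made uniform using bounds on the density alone.

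We have not shown that $R_n(\lambda)$ is a pure power of $\log n$. It also remains open whether the rate $1/\log n$ is attainable over all of $\mathcal P_\lambda$ for some $\lambda\le1/2$.

## 6. Appendix A

Put $\|h\|_J^2=\|h\|^2+\iint_{\mathcal F_J}(\nabla h)^2/|u-v|$, and let $\mathcal E^*$ be the quadratic part of $\rho_g^*$. By (2.3) and the identity $\frac12\sum_z(z-h)^2=1+h^2$,

$$\rho_g^J(h)\asymp\rho_g^*(h)\asymp1+\|h\|_J^2,\qquad \mathcal E^*(h)\asymp\|h\|_J^2\le CJ\|h\|^2 . \tag{6.1}$$

We also use the kernel $N_J(u,v)=2^{-J}(2^{-J}+|u-v|)^{-2}$, whose row integrals are at most 2. Neither (6.1) nor the next lemma requires $\iint g_z=1$.

**LEMMA 6.1.**

*(a) For $1\le j\le J$, $\|h-\Pi_jh\|^2\le C\|h\|_J^2/j$.*

*(b) For $M\ge1$ and $h\in\mathcal D_M$, $\|h\|_{\mathcal H}^2\le CM\|h\|^2$.*

*(c) For $h\in L_2$, $|\rho_g^J(h)-\rho_g^*(h)|\le C(1+\|h\|_J^2)/J$. For $h\in\mathcal D_J$, the same bound holds for $\rho_g(h)-\rho_g^J(h)$.*

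*(d) If $\omega$ is Lipschitz, then $\|\omega h-\Pi_j(\omega h)\|\le C_\omega(\|h-\Pi_jh\|+2^{-j}\|h\|)$.*

*Proof.* (a) Let $A$ be a cell of level $i\le J-3$, and put $X_A=\int_A(h-\Pi_ih)^2$. Then $\iint_{A^2}(\nabla h)^2=2^{1-i}X_A$. Pairs outside $\mathcal F_J$ contribute at most $12\cdot2^{-J}X_A\le\frac32\,2^{-i}X_A$. Hence

$$X_A\le2^{i+1}\iint_{A^2\cap\mathcal F_J}(\nabla h)^2 .$$

Sum over all cells of levels $0\le i\le\min(j,J-3)$. A pair $(u,v)$ receives total weight at most $4/|u-v|$, and each level contributes at least $\|h-\Pi_jh\|^2$ to the left side.

(b) For a cell $A$ of level $M$, $\iint_{A\times A^c}|u-v|^{-1}\le CM|A|$. Apply $(\nabla h)^2\le2h(u)^2+2h(v)^2$ to pairs in different cells.

(c) On $\mathcal F_J$, passing to midpoints changes $w_z/|u-v|$ by at most $CN_J$ and $p_z$ by at most $C2^{-J}$. On a product of adjacent cells, $\iint|u-v|^{-1}\le C\iint N_J$. Both differences are therefore bounded by

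$$C2^{-J}(1+\|h\|^2)+C\iint N_J(\nabla h)^2 .$$

Take $j=\lfloor J/2\rfloor$ and split $h=(h-\Pi_jh)+\Pi_jh$. By (a), the first part contributes at most $C\|h\|_J^2/J$ to the integral. The second contributes at most $CJ2^{j-J}\|h\|^2$, because $\iint_{A\times A^c}N_J\le CJ2^{-J}$ for each cell $A$ of level $j$.

(d) Compare $\omega h$ with $(\Pi_j\omega)(\Pi_jh)\in\mathcal D_j$. ∎

**The proof for Proposition 2.1.** By (6.1) and Lemma 6.1(c), $\rho_g^J\ge(1-C/J)\rho_g^*$ on $L_2$ and $\rho_g\le(1+C/J)\rho_g^*$ on $\mathcal D_J$. Moreover $\rho_g^J\le\rho_g$, $\mathcal D_J\subset\mathcal H$, and $I_J^+\le\rho_g^*(0)\le C$. ∎

**The proof for Proposition 3.1.** The ratio $(e^{-a_1}-e^{-a_2})/(V-U)$ is the divided difference of $\phi$ times a smooth positive function of $(a_1,a_2)$. Consequently,

$$S_\tau(h)=A_1x+A_2y+\delta_2A_3\frac{y-x}{V-U}, \tag{6.2}$$

where the $A_i$ are bounded and $d$-Lipschitz in $\tau\in\mathcal T$, uniformly in the observation.

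*Upper bound for $\widehat I_n$.* Let $h_0$ minimize $\rho_g$ on $\mathcal D_J$. Then $\|h_0\|_{\mathcal H}\le C$ and $\|h_0\|_\infty\le C2^{J/2}$. Smooth each jump over an interval of length $2^{-3J}$ to obtain $h_1$, with

$$\|h_1\|_{C^1}\le C2^{7J/2},\qquad \|h_1\|_{C^2}\le C2^{13J/2}.$$

For $r=h_1-h_0$, the right side of (2.4) is at most $C\min(4^J|x|,2^{-J})$. Hence $\|r\|_{\mathcal H}^2\le CJ2^{-J}$.

There is a spline $h_2\in\mathcal S_n$ such that $h_2-h_1$ and its derivative are bounded by $C\|h_1\|_{C^2}/K_n$ (Schumaker, 1981, Chapter 6). This is at most $C2^{-J}$ if $8\epsilon\le\nu$. Proposition 2.1 now gives $\rho_g(h_2)\le I_J^++C/J$. By (6.2) and (A2),

$$E\big|\mathbb P_nS_{\hat\tau_n}(h_2)^2-\rho_g(h_2)\big|\le C2^{7J}(n^{-c_0}+n^{-1/2}).$$

For small $\epsilon$ it follows that $E(\widehat I_n-I_J^+)_+\le C/J$.

*Lower bound for $\widehat I_n$.* We discard the observations with $(U,V)\notin\mathcal F_J$. On those that remain, (6.2) gives

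$$|S_{\hat\tau_n}(h)^2-S_\tau(h)^2|\le C4^Jd(\hat\tau_n,\tau)\{1+h(U)^2+h(V)^2\}. \tag{6.3}$$

Let $\mathbf c$ be the coefficient vector of $h\in\mathcal S_n$ in the B-spline basis multiplied by $\sqrt{K_n}$. Stability of this basis gives $|\mathbf c|\asymp\|h\|$. Each of $1_{\mathcal F_J}S_\tau(h)$, $h(U)$ and $h(V)$ has the form $Y^T(1,\mathbf c)$, where $|Y|^2\le C4^JK_n$ and $\|EYY^T\|_{\rm op}\le CJ$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) implies that, for $Y\in\mathbb R^q$ with $|Y|^2\le R$ and $\|EYY^T\|_{\rm op}\le v$,

$$P\{\|\mathbb P_nYY^T-EYY^T\|_{\rm op}>t\}\le2q\exp\Big\{-\frac{nt^2}{2R(v+t)}\Big\}.$$

Apply this with $t=1/J$ and $2\epsilon+\nu<1$. For small $\epsilon$, Markov's inequality also gives $P\{4^Jd(\hat\tau_n,\tau)>1/J\}\le C/J$. By (6.1) and (6.3), outside an event of probability $C/J$,

$$\mathbb P_nS_{\hat\tau_n}(h)^2\ge\rho_g^J(h)-C(1+\|h\|^2)/J\ge(1-C/J)\rho_g^J(h)$$

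for all $h\in\mathcal S_n$. Since $\widehat I_n\ge0$, we get $E(I_J^--\widehat I_n)_+\le C/J$. Combining the two bounds with Proposition 2.1 completes the proof. ∎

**Verification of (A2).** The observation preceding (6.2) also shows that the one-observation log-likelihood satisfies $|l(\tau_1)-l(\tau_2)|\le Cd(\tau_1,\tau_2)$. The set $\mathcal T$ has an $x$-net in $d$ of log-cardinality $O(1/x)$, since the derivatives $\phi'$ form a bounded Lipschitz class. Hoeffding's inequality on an $n^{-1/3}$-net gives

$$E\sup_{\tau_1\in\mathcal T}|(\mathbb P_n-P)\{l(\tau_1)-l(\tau)\}|\le Cn^{-1/3}.$$

The cubic splines in $\mathcal T$ approximate $\tau$ within $CK_n^{-1/2}$ in $d$. To see this, put $x=K_n^{-1/2}$ and average $\phi((1-x)t+xy)$ against a smooth density in $y$ with compact support in $(0,1)$. The result has $C^3$ norm $O(1/x)$, so a cubic spline approximates it within $O(x)$ in $C^2$. This spline violates the constraints of $\mathcal T$ by at most $O(x)$. Mixing it with the function $t\mapsto t$, with weight $Cx$, restores them because $B>1$.

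The Kullback–Leibler divergence $\mathrm{KL}$ from the truth to the spline maximum likelihood fit thus has mean $O(n^{-c})$. Pinsker's inequality applied to $\delta_1$ yields

$$\sum_z\int_0^1|(\hat\theta_n-\theta)z+(\hat\phi_n-\phi)(u)|(1-u)\,du\le C\sqrt{\mathrm{KL}} .$$

For $r$ in a bounded subset of $C^2$, we have $\|r\|_\infty^3\le C\int|r|(1-u)\,du$ and $\|r'\|_\infty^2\le C\|r\|_\infty$. Hence $d(\hat\tau_n,\tau)\le C\,\mathrm{KL}^{1/12}$, which proves (A2). ∎

**The proof for Proposition 3.2.** We suppress the fixed $\tau$. Let $h_J$ minimize $\rho_g^*$ on $\mathcal D_J$, so that $\|h_J\|_J\le C$. There is $F\in L_2$ with $\Pi_JF=0$ such that

$$\rho_g^*(h_J+r)=I_J^+(g)-2\langle F,r\rangle+\mathcal E^*(r).$$

We have $\langle F,r\rangle=\langle F,r-\Pi_Jr\rangle$, and Lemma 6.1(a) gives $\mathcal E^*(r)\ge cJ\|r-\Pi_Jr\|^2$. Therefore

$$\gamma_J(g)\le C\|F\|^2/J. \tag{6.4}$$

*The null design.* Let $\bar g\in\mathcal G_\lambda$ be the average of $g$ over products of cells of level $J$. On each such product, the coefficients of $\rho_{\bar g}^*$ are constant and $Q$ is convex. Jensen's inequality gives $I_J^-(\bar g)=I_J^+(\bar g)=I_J^+(g)$. Thus

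$$I(\bar g)\ge I_J^+(g)-C/J. \tag{6.5}$$

*The alternative designs.* Put $M=\lceil4\log_2n\rceil$, so that $J\le M\le CJ$. For each cell of level $M$, independently choose a uniform point in the cell of level $J$ that contains it. Let $\pi(u)$ be the point chosen for the level-$M$ cell of $u$. Define $g_z^\pi(u,v)=g_z(\pi(u),\pi(v))$ when $u,v$ lie in different cells of level $M$, and $g_z^\pi=\bar g_z$ otherwise. Then $E_\pi g^\pi=\bar g$.

For real $t$, let $h=h_J+tF\circ\pi=(h_J+tF)\circ\pi$. By construction,

$$E_\pi\rho_{g^\pi}^*(h)=\rho_g^*(h_J+tF),\qquad E_\pi\|F\circ\pi\|^2=\|F\|^2 .$$

The contribution to $\rho_{g^\pi}(h)$ from pairs outside $\mathcal F_J$ is at most twice the corresponding contribution for $h_J$, plus $Ct^2\|F\circ\pi\|_{\mathcal H}^2$. Since $F\circ\pi\in\mathcal D_M$, Lemma 6.1(b) and (c) give

$$\begin{aligned}E_\pi\rho_{g^\pi}(h)&\le\rho_g^*(h_J+tF)+CMt^2\|F\|^2+C/J\\&\le I_J^+(g)-2t\|F\|^2+C_1Mt^2\|F\|^2+C/J .\end{aligned}$$

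Choose $t=1/(C_1M)$. By (6.4),

$$E_\pi\inf\rho_{g^\pi}\le I_J^+(g)-c\gamma_J(g)+C/J. \tag{6.6}$$

*Normalization.* Put $\Delta_z=\iint g_z^\pi-1$ and $\Delta=\max_z|\Delta_z|$, and define

$$\tilde g_z=\frac{\lambda g_z^\pi+|\Delta_z|(1-\lambda\operatorname{sgn}\Delta_z)}{\lambda+|\Delta_z|}.$$

Then $\tilde g\in\mathcal G_\lambda$ and $|\log(\tilde g_z/g_z^\pi)|\le C\Delta$. The variable $\Delta_z$ has mean zero, and changing one of the $2^M$ random points changes it by at most $4\cdot2^{-M}$. The bounded differences inequality (McDiarmid, 1989) gives $P(\Delta>x)\le4\exp(-c2^Mx^2)$. Hence $E_\pi e^{Cn\Delta}-1\le C/n$. In particular, (6.6) also holds with $E_\pi I(\tilde g)$ on the left.

*Comparison of the two experiments.* The $2n$ examination times lie in distinct cells of level $M$, except on an event of null probability at most $Cn^22^{-M}$. When they do, independence gives

$$E_\pi\prod_{i=1}^ng^\pi_{Z_i}(U_i,V_i)=\prod_{i=1}^n\bar g_{Z_i}(U_i,V_i).$$

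The conditional law of the censoring indicators is the same under all designs. The total variation distance between the null law and the mixture over $\tilde g$ is therefore at most $Cn^22^{-M}+E_\pi e^{Cn\Delta}-1\le C/n$.

Since $0\le I\le C$, estimators may be restricted to $[0,C]$. The null risk plus the average alternative risk of any such estimator is at least $I(\bar g)-E_\pi I(\tilde g)-C/n$. Now use (6.5) and (6.6). ∎

**The proof for Proposition 3.3.** Let $h$ minimize $\rho_g^*$ on $L_2$. Then $\|h\|\le C$, and the normal equation is

$$\int W(u,v)\{h(u)-h(v)\}\,dv+P_0(u)h(u)=P_1(u). \tag{6.7}$$

Here $|P_0|,|P_1|\le C$ and

$$W(u,v)=1_{\mathcal F_J}(u,v)\,\frac{\sum_zg_z(u,v)\,w_z([u],[v])}{2\,|[u]-[v]|}.$$

We first show that $\|h\|_\infty\le C$. Fix $\eta_0>0$ so small that $\int_{|u-v|>\eta_0}W\,dv+P_0\ge1$ for all large $J$. Since $W$ is bounded for each $J$, (6.7) shows that $h\in L_\infty$. With $W_0(u)=\int_{|u-v|\le\eta_0}W\,dv\le CJ$, it further gives

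$$\{1+W_0(u)\}|h(u)|\le W_0(u)\|h\|_\infty+C/\eta_0 .$$

Letting $|h(u)|$ approach its essential supremum proves the claim.

Define $\kappa(u)=\{\frac12\sum_zw_z(u,u)\}^{1/2}$, which is Lipschitz and bounded away from zero. Put $k=\sum_zg_zw_z/\sum_zw_z$ on the unit square and $k=1$ elsewhere. Then $|k-1|\le\lambda$, and on the square

$$\Big|W-1\{|u-v|>2^{-J}\}\frac{k\,\kappa(u)\kappa(v)}{|u-v|}\Big|\le C(1+N_J).$$

The right side has bounded row integrals, so it defines a bounded form on $L_2$. For $H=\kappa h$ and $\Psi=\kappa\psi$, direct expansion gives

$$\begin{aligned}\kappa(u)\kappa(v)\nabla h\nabla\psi=\nabla H\nabla\Psi&+\Big(\frac{\kappa(v)}{\kappa(u)}-1\Big)H(u)\Psi(u)\\&+\Big(\frac{\kappa(u)}{\kappa(v)}-1\Big)H(v)\Psi(v).\end{aligned}\tag{6.8}$$

Both parentheses are $O(|u-v|)$.

Extend $H$ by zero and let $\Psi\in L_2(\mathbb R)$. Pairs at distance less than one with exactly one point in $[0,1]$ contribute at most

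$$C\|H\|_\infty\int|\Psi(u)|\log_+\frac1{\operatorname{dist}(u,\{0,1\})}\,du\le C\|\Psi\|$$

to $\iint|\nabla H\nabla\Psi|/|u-v|$. Testing (6.7) with $\psi=\Psi/\kappa$ therefore yields

$$\Big|\iint_{2^{-J}<|u-v|<1}k\,\frac{\nabla H\nabla\Psi}{|u-v|}\Big|\le C\|\Psi\| .$$

Theorem 7.1 now gives $\|H-\Pi_JH\|^2\le CJ^{-1-\alpha}$. By Lemma 6.1(d), the same bound holds for $h$. Hence

$$\gamma_J\le\rho_g^*(\Pi_Jh)-\rho_g^*(h)=\mathcal E^*(h-\Pi_Jh)\le CJ^{-\alpha}.$$

If $\theta=0$ and $g_{-1}+g_1\equiv2$, then $k\equiv1$, and Theorem 7.1 applies with $\lambda=0$. ∎

**The proof for Proposition 4.1.** Let $M=\lceil4\log_2n\rceil$. Fix a smooth nonzero function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. On each level-$M$ cell in $\Omega_0$, let $f$ be a copy of $\varphi$ rescaled in time and multiplied by an independent random sign. Use (4.1) with $\sigma=0$.

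By (4.2), the uniform design has information $\rho_g(0)$. For every choice of signs, $\ell(f)=\int\omega f^2\ge c$, while (2.4) gives $\mathcal E(f)\le CM$. Minimizing over multiples of $f$ gives

$$I(g)\le\rho_g(0)-\ell(f)^2/\mathcal E(f)\le\rho_g(0)-c/M. \tag{6.9}$$

The mixture density of the sample equals the null density whenever the $V_i$ lie in distinct cells of level $M$. The total variation distance is thus at most $Cn^22^{-M}$. The last step in the proof of Proposition 3.2 completes the argument. ∎

The Cantor example needs one more lemma. Define

$$\mathcal A\varphi(u)=\int_{|u-v|<1}\frac{\varphi(u)-\varphi(v)}{|u-v|}\,dv,\qquad u\in\mathbb R .$$

Its Fourier symbol is $2\int_0^1(1-\cos\zeta x)\,dx/x=2\log(2+|\zeta|)+O(1)$. We use the unitary Fourier transform.

**LEMMA 6.2.** *Let $\varphi_j$, $j\ge1$, be finitely many step functions. Suppose that $\varphi_j$ is supported on disjoint intervals of length at most $2^{-j}$ and has integral zero on each of them. Suppose also that its nonzero steps have length at least $c2^{-j}j^{-D'}$, for a fixed $D'$. Then*

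$$\Big\|\sum_j(\mathcal A-j\log4)\varphi_j\Big\|^2\le C\sum_j\log^4(2j)\,\|\varphi_j\|^2 .$$

*Proof.* The compactly supported primitive of $\varphi_j$ has norm at most $2^{-j}\|\varphi_j\|$. The condition on the steps gives $\|\varphi_j(\cdot+x)-\varphi_j\|^2\le C|x|2^jj^{D'}\|\varphi_j\|^2$. By Plancherel's identity, after averaging the second bound over $0<x<2/r$,

$$\int_{|\zeta|<r}|\hat\varphi_j|^2\le r^24^{-j}\|\varphi_j\|^2,\qquad \int_{|\zeta|>r}|\hat\varphi_j|^2\le Cr^{-1}2^jj^{D'}\|\varphi_j\|^2 .$$

Put $t_j(\zeta)=1+|\log_2(2+|\zeta|)-j|$. The two tail bounds imply $\int t_j^4|\hat\varphi_j|^2\le C\log^4(2j)\|\varphi_j\|^2$. The symbol of $\mathcal A-j\log4$ is $O(t_j)$, and $\sum_jt_j^{-2}\le C$. The Cauchy–Schwarz inequality in $j$ finishes the proof. ∎

**The proof for Proposition 4.2.** Put $k=1+\lambda\sigma(u)\sigma(v)$ and

$$\mathcal L\Psi(u)=\int_{|u-v|<1}k(u,v)\frac{\Psi(u)-\Psi(v)}{|u-v|}\,dv .$$

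We construct test functions whose images under $\mathcal L$ consist of a convergent part and a rapidly oscillating part. The normal equation will force $\xi_0$ to correlate with the oscillating part.

*Step 1: reduction to sequences.* For a finitely supported sequence $(y_j)_{j\ge1}$, put $Y=\sum_jy_j1_{G_j}$ and $\Psi=\sigma Y$. Let $\bar y_j$ be the average of $Y$ over $\Omega_j$. It is also the average over each component of $\Omega_j$. We claim that

$$\mathcal L\Psi=(\log4)\sum_{j\ge1}v_j\sigma_j+e(Y),\qquad v_j=jy_j-\lambda\sum_{i=0}^{j-1}\bar y_i, \tag{6.10}$$

where $e$ is linear and $\|e(Y)\|\le C\|Y\|_{q_1}$.

The function $\sigma$ is locally constant at almost every point, and $\sigma\Psi=Y$. Direct expansion therefore gives, almost everywhere,

$$\mathcal L\Psi=\mathcal A\Psi+\lambda\sigma\mathcal AY-\lambda Y\mathcal A\sigma,\qquad \mathcal A\sigma=\sum_j\mathcal A\sigma_j .$$

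Write $Y=\bar y_01_{\Omega_0}+\sum_jd_j$, where

$$d_j=(y_j-\bar y_{j-1})1_{G_j}+(\bar y_j-\bar y_{j-1})1_{\Omega_j}.$$

This is a finite orthogonal sum, and $d_j$ has integral zero on each component of $\Omega_{j-1}$. On $G_j$ we have $\sum_ii\,d_i=jy_j-\sum_{i<j}\bar y_i$. With $\mathcal A_j=\mathcal A-j\log4$, identity (6.10) follows, where

$$e(Y)=\sum_jy_j\mathcal A_j\sigma_j+\lambda\sigma\Big(\bar y_0\mathcal A1_{\Omega_0}+\sum_j\mathcal A_jd_j\Big)-\lambda Y\sum_j\mathcal A_j\sigma_j .$$

Both $\sum_{j>i}y_j^2|G_j|$ and $\sum_{j>i}\|d_j\|^2$ are at most

$$\|Y1_{\Omega_i}\|^2\le\|Y\|_{q_1}^2|\Omega_i|^{1-2/q_1}.$$

These tails decay polynomially, so the two series weighted by $\log^4(2j)$ are at most $C\|Y\|_{q_1}^2$. Lemma 6.2 and $\mathcal A1_{\Omega_0}\in L_2$ then bound the first two terms of $e(Y)$.

In the third term, split $\mathcal A_j\sigma_j$ into its parts on and off $G_j$. The parts on the $G_j$ have disjoint supports. After multiplication by $Y$, their sum has squared norm at most $\sum_jy_j^2\|\mathcal A_j\sigma_j\|^2\le C\|Y\|_{q_1}^2$.

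Now let $u\in\Omega_0\setminus G_j$. On either side of $u$, the nonzero steps of $\sigma_j$ alternate in sign and have a common length $\eta_j\le2^{-j}j^{-D}$. The alternating series bound gives

$$|\mathcal A\sigma_j(u)|\le2\log\{1+\eta_j/\operatorname{dist}(u,G_j)\}.$$

The set $G_j$ has $2^j$ endpoints, so this function has $L_{q_2}(\Omega_0\setminus G_j)$ norm at most $C(2^j\eta_j)^{1/q_2}\le Cj^{-D/q_2}$. These norms are summable because $D>q_2$. Hölder's inequality completes the proof of the claim.

*Step 2: the test functions.* Consider $y_j^\infty=j^s$. Then $Y^\infty\in L_{q_1}$, because $q_1s<b$. Summation gives

$$\bar y_i^\infty=\frac b{b-s}(i+1)^s+O\big((i+1)^{s-1}\big).$$

By (4.3), the leading term in $v_j$ cancels:

$$v_j^\infty=\Big\{1-\frac{\lambda b}{(b-s)(1+s)}\Big\}j^{1+s}+O(j^s)=O(j^s).$$

In particular, $\sum_jv_j^\infty\sigma_j\in L_2$.

We truncate while preserving averages. Let $y_j^N=j^s$ for $j\le N$ and $y_j^N=0$ for $j>2N$. For $N<j\le2N$, let $y_j^N$ be the constant that makes $\bar y_N^N=\bar y_N^\infty$. This constant is $O(N^s)$, so $Y^N\to Y^\infty$ in $L_{q_1}$.

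We have $v_j^N=v_j^\infty$ for $j\le N$, and $|v_j^N|\le CN^{1+s}$ for $j>N$. By (6.10), the step functions $\Psi^N=\sigma Y^N$ therefore satisfy

$$\mathcal L\Psi^N=r_N+e_N,\qquad r_N=(\log4)\sum_{j>N}v_j^N\sigma_j,$$

where $e_N$ converges in $L_2$ and

$$\|r_N\|^2\le CN^{2+2s-b}=CN^{1+\beta}. \tag{6.11}$$

*Step 3: a bound for oscillating functions.* Suppose that $\varphi$ vanishes off $\Omega_N$ and has integral zero on each of its components. A dyadic cell cuts at most two components, so $\|\Pi_j\varphi\|^2\le2^{1+j-N}\|\varphi\|^2$. With Lemma 6.1(d), this gives, for any fixed Lipschitz function $\omega_1$,

$$|\langle\varphi,\omega_1h\rangle|\le C\|\varphi\|\big(\|h-\Pi_{\lfloor N/2\rfloor}h\|+2^{-N/4}\|h\|\big). \tag{6.12}$$

Apply this with $N=m$ and $\varphi=f$, noting that $\|f\|\le Cm^{-b/2}$. The double integral in (4.2) is at most $C2^{-m}\|h\|$ in absolute value, since $p(v,\cdot)$ is Lipschitz on $\Omega_0$ for $v\le1/4$. Lemma 6.1(a) thus gives $|\ell(h)|\le Cm^{-(1+b)/2}\|h\|_{\mathcal H}$. Since $\mathcal E(\xi_0)=\ell(\xi_0)$,

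$$\|\xi_0\|_{\mathcal H}\le Cm^{-(1+b)/2}, \tag{6.13}$$

with $C$ independent of $m$.

*Step 4: the normal equation.* Let $H=\kappa\xi_0$, extended by zero, where $\kappa(u)^2=w(u,u)$. We have $w(u,v)=\kappa(u)\kappa(v)+O(|u-v|)$, and $\Omega_0$ stays away from the endpoints of $[0,1]$. By (6.8), the bilinear form associated with $\mathcal E$ satisfies

$$\mathcal E(\xi_0,\Psi/\kappa)=2\langle H,\mathcal L\Psi\rangle+\langle H,\mathcal V\Psi\rangle$$

for step functions $\Psi$ supported in $\Omega_0$. Here $\mathcal V:L_2(\Omega_0)\to L_2[0,1]$ is a bounded operator that does not depend on $m$.

The left side equals $\ell(\Psi/\kappa)=\langle f,\omega\Psi/\kappa\rangle$. Taking $\Psi=\Psi^N$ and letting $N\to\infty$ gives

$$2\langle H,r_N\rangle\longrightarrow\langle f,\omega\sigma Y^\infty/\kappa\rangle-\langle H,e_\infty\rangle,$$

where $e_\infty=\lim_N(2e_N+\mathcal V\Psi^N)\in L_2$ does not depend on $m$.

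The first term on the right is at least $c\sum_{j>m}j^s|G_j|\ge cm^{s-b}$. The second is $O(m^{-(1+b)/2})$ by (6.13). Since $b-s<(1+b)/2$, we can fix $m$ so that the limit is positive.

Apply (6.12) to $\varphi=r_{2J}$ and use (6.11). For all large $J$ this gives

$$\|\xi_0-\Pi_J\xi_0\|^2\ge cJ^{-1-\beta}.$$

By Lemma 6.1(a), every $h\in\mathcal D_J$ then satisfies

$$\rho_g(h)-I=\mathcal E(\xi_0-h)\ge cJ\|\xi_0-\Pi_J\xi_0\|^2\ge cJ^{-\beta}.$$

Proposition 2.1 gives $\gamma_J\ge cJ^{-\beta}-C/J$. Since $\beta<1$, the proof is complete. ∎

**The proof for Theorem 4.1.** Choose $J$ as in Proposition 3.1, and let $\Gamma_J=\sup_{\mathcal P_\lambda}\gamma_J$. Proposition 3.2 gives $\Gamma_J\le CR_n(\lambda)+C/J$, and Proposition 4.1 gives $1/J\le CR_n(\lambda)$. Part (i) now follows from Proposition 3.1.

Estimators satisfying (A2) exist, so Propositions 3.1 and 3.3 give the upper bounds in (ii) and (iii). Proposition 4.1 gives the lower bound in (iii), and that in (ii) when $\lambda\le1/2$. For $\lambda>1/2$, combine Propositions 3.2 and 4.2.

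For (iv), restrict the smooth designs in the proof of Proposition 4.1 to $\{|u-v|\ge\eta\}$. The perturbation is supported in this set, so the designs remain normalized relative to the new uniform law. Formula (4.2) still holds, with the integrals restricted and multiplied by a common positive constant. The kernel is now bounded, so $\mathcal E(f)\le C$, and the gap in (6.9) is at least a positive constant. The total variation bound is unchanged. ∎

## 7. Appendix B: A General Theorem for Logarithmic Regularity

The following estimate does not involve the statistical model. Its exponent comes from a weight calculation: on any interval $[0,L]$, the averages of $t^\gamma$ and $t^{-\gamma}$ have product $1/(1-\gamma^2)$.

**THEOREM 7.1.** *Let $0\le\lambda<1$ and $\alpha=\sqrt{1-\lambda^2}$. Let $k$ be measurable on $\mathbb R^2$ with $|k-1|\le\lambda$. Suppose that a real function $H\in L_2(\mathbb R)$ satisfies $\|H\|\le1$ and*

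$$\Big|\iint_{2^{-J}<|u-v|<1}k(u,v)\frac{\nabla H\nabla\Psi}{|u-v|}\,du\,dv\Big|\le\|\Psi\|\quad\text{for all real }\Psi\in L_2(\mathbb R). \tag{7.1}$$

*Then, with $C$ depending only on $\lambda$,*

$$\sup_{|x|\le2^{-J}}\|H(\cdot+x)-H\|^2\le CJ^{-1-\alpha}.$$

*Proof.* We may assume that $J$ is large. Put $\bar t=J\log2$ and $L=L(\zeta)=\min\{\bar t,\log(e+|\zeta|)\}$. Frequencies with $L<\bar t/2$ contribute at most $2^{-J}$ to the squared norm in the conclusion. It therefore suffices to prove

$$\int_{L\ge\bar t/2}|\hat H|^2\le C\,\bar t^{\,-1-\alpha}. \tag{7.2}$$

For a weight $a$ on $[0,\bar t]$, define $m_a(\zeta)=\int_0^{\bar t}a(t)\{1-\cos(\zeta e^{-t})\}\,dt$. Plancherel's identity gives

$$\iint_{2^{-J}<|u-v|<1}a\Big(\log\frac1{|u-v|}\Big)\frac{\nabla H\nabla\Psi}{|u-v|}=4\int m_a\hat H\overline{\hat\Psi}. \tag{7.3}$$

Take $a(t)=\{1+\min(t,t_0)\}^\gamma$, where $0<\gamma<1$ and $0<t_0\le\bar t$. Put $A_+=\int_0^La$ and $A_-=\int_0^La^{-1}$.

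The integral of $\cos(\zeta e^{-t})$ over any subinterval of $[0,L]$ is bounded by an absolute constant. For $L<t\le\bar t$, we have $1-\cos(\zeta e^{-t})\le e^{-2(t-L)}$ and $a(t)\le a(L)(1+t-L)$. Integration by parts on $[0,L]$ therefore gives, uniformly in $t_0$ and $J$,

$$m_1=L+O(1),\qquad m_a=A_++O(L^\gamma),\qquad m_{1/a}=A_-+O(1). \tag{7.4}$$

If $\lambda=0$, then (7.1) and (7.3) give $\|m_1\hat H\|\le1/4$, and (7.2) follows. From now on let $\lambda>0$.

Choose $\hat\Psi=\mu\hat H$, where $\mu=L/A_-\le a(L)\le CL^\gamma$. This multiplier is bounded, real and even, so $\Psi$ is an admissible test function. For real $X,Y$,

$$2kXY\ge2XY-\lambda^2aX^2-Y^2/a .$$

Together with (7.1) and (7.3), this yields

$$\int(2\mu m_1-\lambda^2m_a-\mu^2m_{1/a})|\hat H|^2\le\|\Psi\|\le1+C\int L^{2\gamma}|\hat H|^2 .$$

Substituting (7.4), we obtain

$$\int A_+\Big(\frac{L^2}{A_+A_-}-\lambda^2\Big)|\hat H|^2\le C+C\int L^{2\gamma}|\hat H|^2 . \tag{7.5}$$

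Since $|\log a(t)-\log a(t')|\le\gamma|\log t-\log t'|$,

$$\begin{aligned}\frac{A_+A_-}{L^2}&=\frac1{L^2}\iint_{[0,L]^2}\cosh\Big(\log\frac{a(t)}{a(t')}\Big)dt\,dt'\\&\le\frac1{L^2}\iint_{[0,L]^2}\cosh\Big(\gamma\log\frac t{t'}\Big)dt\,dt'=\frac1{1-\gamma^2}.\end{aligned}\tag{7.6}$$

We apply (7.5) twice. First take $t_0=\bar t$ and $\max(0,2\alpha-1)<\gamma<\alpha$. By (7.6), the parenthesis in (7.5) is at least $\alpha^2-\gamma^2>0$, and $A_+\asymp L^{1+\gamma}$. Because $2\gamma<1+\gamma$ and $\|H\|\le1$, the last integral can be absorbed into the left side at the cost of a constant. Thus

$$\int L^{2\alpha}|\hat H|^2\le\int L^{1+\gamma}|\hat H|^2\le C .$$

Next take $\gamma=\alpha$ and $t_0=\eta_1\bar t$, with a small fixed $\eta_1\le1/4$. The right side of (7.5) is now bounded, and the integrand on the left is nonnegative by (7.6). Where $L\ge\bar t/2$,

$$A_+\ge c\,\bar t^{\,1+\alpha},\qquad \frac{A_+A_-}{L^2}\le1+\frac{1+t_0}{(1-\alpha)L}.$$

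For small $\eta_1$ and large $J$, the parenthesis in (7.5) is therefore at least $(1-\lambda^2)/2$ on this set. This proves (7.2). ∎
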